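\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Vup}{\overline{V}}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\Qup}{\overline{Q}}
\newcommand{\Qlo}{\underline{Q}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\reg}{\mathrm{Regret}}

\title{\bf A Short Proof of the Risk-Balanced Regret Bound\\
in Risk-Sensitive Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fei and Xu showed that their self-play algorithm \texttt{MARS-VI} has
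risk-balanced regret $\widetilde O(\sqrt{KH^4S^2A})$ for Nash, correlated and
coarse correlated equilibria of Markov games with entropic risk. We give a
short, self-contained proof for the same algorithm. Each agent's estimate is
added to the reward it has already collected, and the sum is measured by a
utility with range $[0,1]$. One telescoping sum then gives both optimism and the
error bound, for both signs of the risk parameter and all three equilibria. We
also recover the sample complexity that Fei and Xu prove for a random iterate.
Their theorem asserts it for a different output rule. We show that this
assertion is false, and prove it after normalizing the rule.
\end{abstract}

\section{Introduction}

Agents who share an environment need not share an attitude to risk: an insurer
and a venture fund will rank the same random payoffs differently. A common model
gives agent $m$ a parameter $\beta_m\neq0$ and lets it value its total reward
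$R_m$ by the entropic risk measure
\[
  V_m=\frac1{\beta_m}\log\E\big[e^{\beta_mR_m}\big].
\]
Positive parameters describe risk-seeking agents, and negative ones describe
risk-averse agents.

\citet{fx} studied online learning of equilibria among such agents. They defined
the risk-balanced regret, which puts the agents' losses on a common scale, and
their main theorem bounds this regret for an algorithm called \texttt{MARS-VI}.
The difficulty is that the regret takes a maximum over agents in every episode,
while errors propagate at a different rate for each agent. Their proof meets it
by constructing an auxiliary value iteration that dominates all the agents'
confidence widths, after a normalization that depends on the step and on the
sign of $\beta_m$.

We show that this construction can be dropped. Rescale the exponential utility
of each agent so that it runs from $0$ to $1$, and apply it to the \emph{past
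reward plus the estimated future reward}. Along a trajectory, this quantity
decreases in expectation under every unilateral deviation. Under the policy being
played, it decreases at each step by at most twice the confidence radius of the
transition kernel. That radius is the same for all agents, so the maximum over
agents costs nothing.

Our contributions are as follows.
\begin{itemize}
\item We prove the regret bound of \citet{fx} for the unchanged algorithm, using
only the inequalities of Hoeffding and Azuma. The proof uses no auxiliary value
functions, best-response Bellman equations or lower estimates, and it is the same
for all risk attitudes and equilibria.
\item We obtain the sample complexity $\widetilde O(H^4S^2A/\varepsilon^2)$ for a
random iterate, and with high probability for the iterate of least normalized
confidence width.
\item We show by an example that the normalization, which the published
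pseudocode omits, is necessary for that guarantee.
\end{itemize}

\section{Related Work}

The theorem, the algorithm and the notion of regret are due to \citet{fx}, and we
know of no other proof of their theorem. Its risk-neutral predecessor is the
multi-player result of \citet{liu}, whose algorithms also select an output by
confidence width. For a single agent, regret under entropic risk was bounded by
\citet{fei20} and \citet{fei21}, and through return distributions by
\citet{liang}. \citet{essakine} obtain a sharper single-agent sample complexity
with a different algorithm, treating the two signs of $\beta$ separately.

The closest antecedent of our argument is \citet{fei21}. They designed the bonus
that \texttt{MARS-VI} uses, and observed for $\beta>0$ that its multiplier,
weighted by the exponential of the past reward, is at most $e^{\beta H}-1$. That
observation reappears here as the fact that our utility takes values in $[0,1]$.
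Carrying the past reward in the state is a standard device \citep{br}, which
\citet{wang} use to reduce risk-sensitive learning to risk-neutral learning.
Telescoping one-step Bellman errors is standard in the risk-neutral setting
\citep{osband}, where their nonnegativity is called strong optimism \citep{sj}.
Our two probabilistic lemmas follow \citet{weissman} and \citet{jaksch}, and the
use of a random iterate follows \citet{jin}. What we add is that the updates of
\texttt{MARS-VI}, including its equilibrium step, are invariant under affine
changes of utility. This lets the devices above handle all agents at once.

\section{Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and $\widetilde O$ and
$\widetilde\Omega$ suppress logarithmic factors.

\subsection{Problem Setup}
There are $M$ agents, a set $\cS$ of $S$ states, and a set
$\cA=\prod_m\cA_m$ of $A$ joint actions. Each of $K$ episodes starts at a fixed
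state $s_1$ and lasts $H$ steps. When $a_h\in\cA$ is played at state $s_h$ in
step $h$, agent $m$ earns $r_{h,m}(s_h,a_h)\in[0,1]$, and the next state is drawn
from $P_h(\cdot\mid s_h,a_h)$. A learner who knows neither $r$ nor $P$ chooses the
agents' actions and sees the resulting states and rewards.

\subsection{Policies and Values}
A policy $\pi$ specifies a distribution $\pi_h(\cdot\mid s)$ on $\cA$ for each
$(h,s)$. It is a product policy if all these distributions are products over the
agents. With $\E_\pi$ denoting expectation over an episode played with $\pi$, the
value of agent $m$ is
\[
  V_m^\pi=\frac1{\beta_m}\log\E_\pi\big[e^{\beta_mR_m}\big]\in[0,H],
  \qquad R_m=\sum_{h\in[H]}r_{h,m}(s_h,a_h).
\]

\subsection{Equilibria}
A notion of equilibrium is specified by the set $\cD_m(\pi)$ of joint policies
that agent $m$ can produce by deviating from $\pi$.
\begin{itemize}
\item For coarse correlated equilibrium (CCE), agent $m$ draws its action from a
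policy of its own, independently of the others, who keep their joint marginal.
\item For Nash equilibrium (NE), the deviations are the same, and $\pi$ is required
to be a product policy.
\item For correlated equilibrium (CE), a joint action $a$ is drawn from
$\pi_h(\cdot\mid s)$, and agent $m$ replaces $a_m$ by $\psi_{h,s}(a_m)$ for some
maps $\psi_{h,s}:\cA_m\to\cA_m$.
\end{itemize}
Any one of the three notions is fixed from now on.

\section{Regret and Normalized Utility}

\subsection{Risk-Balanced Regret}

\begin{definition}[\citealp{fx}]
Let $\Phi_H(\beta)=(e^{|\beta|H}-1)/(|\beta|H)$, and let $\pi^k$ be the policy of
episode $k$. Set
\[
  \gap(\pi)=\max_{m\in[M]}\ \sup_{\mu\in\cD_m(\pi)}
  \frac{V_m^\mu-V_m^\pi}{\Phi_H(\beta_m)},
  \qquad
  \reg(K)=\sum_{k\in[K]}\gap(\pi^k).
\]
A policy with $\gap(\pi)\le\varepsilon$ is a $(\beta,\varepsilon)$-approximate
equilibrium.
\end{definition}

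\subsection{Normalized Utility}
For either sign of $\beta_m$, the function
\[
  u_m(y)=\frac{e^{\beta_my}-1}{e^{\beta_mH}-1}
\]
increases from $0$ to $1$ on $[0,H]$, and $u_m(V_m^\pi)=\E_\pi[u_m(R_m)]$. Its
derivative is monotone, and the smaller of $u_m'(0)$ and $u_m'(H)$ is
$|\beta_m|/(e^{|\beta_m|H}-1)=1/(H\Phi_H(\beta_m))$. Hence, for $y,y'\in[0,H]$ and
$t\ge0$,
\begin{equation}\label{eq:slope}
  u_m(y)-u_m(y')\le t
  \quad\Longrightarrow\quad
  \frac{y-y'}{\Phi_H(\beta_m)}\le Ht .
\end{equation}

\section{Algorithm}\label{sec:alg}

We recall \texttt{MARS-VI} \citep[Algorithms 2 and 3]{fx}. Fix $\delta\in(0,1]$.
For the constant and the logarithmic factor in its bonus, we take any $C\ge1$ and
$\iota=\log(12HSAK/\delta)$. Let $N_h^k(s,a)$ count the visits to $(s,a)$ at step
$h$ before episode $k$, and let $\Phat_h^k(\cdot\mid s,a)$ be the empirical law of
the states that followed. Put
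\[
  b_h^k(s,a)=\min\Big\{1,\ C\sqrt{S\iota/N_h^k(s,a)}\Big\}.
\]
At an unvisited pair, $b_h^k=1$ and $\Phat_h^k$ is an arbitrary distribution. The
increasing function $g_m(y)=\operatorname{sgn}(\beta_m)e^{\beta_my}$ lets us write
the updates for both signs together.

In episode $k$, the algorithm sets $\Vup^k_{H+1,m}=\Vlo^k_{H+1,m}=0$ and performs
the following steps for $h=H,\dots,1$, where $L=H-h+1$.
\begin{enumerate}
\item For each $(m,s,a)$, abbreviate $g=g_m$, $r=r_{h,m}(s,a)$ and $b=b_h^k(s,a)$,
and let $\widehat\E$ average over $s'\sim\Phat_h^k(\cdot\mid s,a)$. Define the
upper and lower estimates by
\begin{align}
  g\big(\Qup^k_{h,m}(s,a)\big)
  &=\min\Big\{\widehat\E\,g\big(r+\Vup^k_{h+1,m}(s')\big)
     +b\,\big(g(L)-g(0)\big),\ g(L)\Big\},\label{eq:up}\\
  g\big(\Qlo^k_{h,m}(s,a)\big)
  &=\max\Big\{\widehat\E\,g\big(r+\Vlo^k_{h+1,m}(s')\big)
     -b\,\big(g(L)-g(0)\big),\ g(0)\Big\}.\label{eq:lo}
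\end{align}
\item For each $s$, let $\pi_h^k(\cdot\mid s)$ be any NE, CE or CCE, as
appropriate, of the one-shot game with payoffs $g_m(\Qup^k_{h,m}(s,\cdot))$. By
definition, every $m$ and $\mu\in\cD_m(\pi^k)$ then satisfy
\begin{equation}\label{eq:eq}
  \sum_a\mu_h(a\mid s)\,g_m\big(\Qup^k_{h,m}(s,a)\big)
  \le\sum_a\pi_h^k(a\mid s)\,g_m\big(\Qup^k_{h,m}(s,a)\big).
\end{equation}
\item For each $(m,s)$, define $\Vup^k_{h,m}(s)$ by
\begin{equation}\label{eq:V}
  g_m\big(\Vup^k_{h,m}(s)\big)
  =\sum_a\pi_h^k(a\mid s)\,g_m\big(\Qup^k_{h,m}(s,a)\big),
\end{equation}
and define $\Vlo^k_{h,m}(s)$ from $\Qlo^k_{h,m}$ by the same formula.
\end{enumerate}
It then plays $\pi^k$ and observes a trajectory $(s_h^k,a_h^k)_h$.

By backward induction, all estimates at step $h$ lie in $[0,L]$. So whenever
$b\ge1$, the updates \eqref{eq:up} and \eqref{eq:lo} return $L$ and $0$, whatever
$r$ and $\Phat_h^k$ are. Thus our cap on $b$ changes no estimate, and no
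unobserved reward is used. Since $g_m(L)-g_m(0)=|e^{\beta_mL}-1|$, these are
exactly the updates of \citet{fx}.

Finally, let $w_m^k=(\Vup^k_{1,m}-\Vlo^k_{1,m})(s_1)$ be the confidence width of
agent $m$. We consider three ways to output one of $\pi^1,\dots,\pi^K$, none of
which affects the play or the regret:
\begin{itemize}
\item $\widehat\pi_{\rm rand}$ uses a uniformly random $k$;
\item $\widehat\pi_{\rm bal}$ uses a $k$ that minimizes
$\max_m w_m^k/\Phi_H(\beta_m)$;
\item $\widehat\pi_{\rm raw}$ uses a $k$ that minimizes $\max_m w_m^k$.
\end{itemize}

\section{Main Results}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$ and $\varepsilon_K=10C\sqrt{H^4S^2A\iota/K}$. For each of NE,
CE and CCE, \texttt{MARS-VI} satisfies the following.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$,
\[
  \reg(K)\le K\varepsilon_K=10C\sqrt{KH^4S^2A\iota}.
\]
\item[(b)] With probability at least $2/3$,
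$\gap(\widehat\pi_{\rm rand})\le6\varepsilon_K$.
\item[(c)] With probability at least $1-\delta$,
$\gap(\widehat\pi_{\rm bal})\le2\varepsilon_K$.
\end{enumerate}
In particular, with these probabilities the two outputs are
$(\beta,\varepsilon)$-approximate equilibria once
$K=\widetilde\Omega(H^4S^2A/\varepsilon^2)$.
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\paragraph{Comparison with the original statement.}
Part (a) is the regret bound of \citet[Section 6]{fx}, with an explicit constant
and with $\iota$ in place of the $\iota^2$ in their proof. Part (b) is the sample
complexity bound that their proof derives. Their theorem, however, states it for
the output of their pseudocode. That output is $\widehat\pi_{\rm raw}$, where we
read the unbound index $m$ in their update of $\Delta_V$ as the maximizing agent.
For this rule the claim is false, and part (c) is the corrected version. The rules
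$\widehat\pi_{\rm raw}$ and $\widehat\pi_{\rm bal}$ agree when all $|\beta_m|$ are
equal.

\begin{proposition}\label{prop:raw}
Let $H=S=1$, $M=A=2$ and $K\ge42C^2\iota$. There is a game with $\beta_1=1$ and
$\beta_2=2\log K$ in which $\gap(\widehat\pi_{\rm raw})>1/10$ with probability
one, for every NE, CE or CCE solver.
\end{proposition}

The example is given in Appendix~\ref{app:raw}. Since $K$ can be arbitrarily
large, even an extra factor polynomial in the risk parameters would not rescue
the sample complexity of $\widehat\pi_{\rm raw}$.

\paragraph{Comparison with the original proof.}
Appendix B of \citet{fx} proves confidence bounds by three inductions, one for
each equilibrium. It derives a recursion for the widths, defines an auxiliary
value iteration $(U,W)$ in the empirical model, and proves by two more inductions,
one for each sign, that $U$ dominates the normalized widths. A second use of
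concentration then transfers $U$ to the true model. Lemma~\ref{lem:key} replaces
all of these steps. The two remaining lemmas are routine and do not involve the
agents or their risk parameters. They use a union bound over subsets in place of
a covering argument, and one martingale in place of two.

\paragraph{Why the signs no longer matter.}
The original proof divides exponential widths at step $h$ by
$e^{\beta(H-h+1)}-e^{-\beta(h-1)}$ when $\beta>0$, and by $1-e^{\beta H}$ when
$\beta<0$. In effect we divide by $e^{-\beta x}|e^{\beta H}-1|$, where $x$ is the
reward actually collected so far. The two original normalizers are the minimum of
this expression over $x\in[0,h-1]$, which is attained at opposite endpoints for
the two signs. Keeping $x$ removes the case distinction and makes consecutive
steps telescope.

\section{Conclusion}

Measured in normalized utility and with the past reward included, the one-step
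errors of all agents in \texttt{MARS-VI} have a common bound. The risk-balanced
regret guarantee follows by summing this bound, and the factor $\Phi_H$ enters
only through the least slope of the utility. The same factor should be used when
an output policy is selected by its confidence width.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use two classical inequalities. The average of $n$ i.i.d.\ variables in $[0,1]$
exceeds its mean by more than $t>0$ with probability at most $e^{-2nt^2}$
\citep{hoeffding}. A sum of $n$ martingale differences, each at most $c$ in
absolute value, exceeds $t>0$ with probability at most $e^{-t^2/(2nc^2)}$
\citep{azuma}.

The loss of every agent in episode $k$ will be bounded in terms of
\[
  B^k=\E_{\pi^k}\Big[\sum_{h\in[H]}b_h^k(s_h,a_h)\Big].
\]
Here and below, $\E_{\pi^k}$ and $\E_\mu$ refer to a fresh episode of the true
game, with everything computed from the first $k-1$ episodes held fixed.

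\subsection{Two Lemmas}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/12$, for all $(k,h,s,a)$, all intervals
$[c,c']$ and all $F:\cS\to[c,c']$,
\[
  \Big|\sum_{s'}(\Phat_h^k-P_h)(s'\mid s,a)\,F(s')\Big|\le b_h^k(s,a)\,(c'-c).
\]
\end{lemma}

\begin{proof}
The claim says that the total variation distance
$\max_{T\subseteq\cS}(\Phat_h^k-P_h)(T\mid s,a)$ is at most $b_h^k(s,a)$. This is
trivial when $b_h^k(s,a)=1$. For each $(h,s,a)$, draw $K$ independent successors
in advance and use the $n$th on the $n$th visit. For $n\in[K]$ and
$T\subseteq\cS$, the fraction of the first $n$ that lie in $T$ exceeds
$P_h(T\mid s,a)+\sqrt{S\iota/n}$ with probability at most $e^{-2S\iota}$. As
$C\ge1$, a union bound gives failure probability at most
$2^SHSAKe^{-2S\iota}\le HSAKe^{-\iota}=\delta/12$.
\end{proof}

\begin{lemma}\label{lem:key}
On the event of Lemma~\ref{lem:conc}, for all $k$, $m$ and $\mu\in\cD_m(\pi^k)$,
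\[
  u_m(V_m^\mu)\le u_m\big(\Vup^k_{1,m}(s_1)\big)\le u_m(V_m^{\pi^k})+2B^k .
\]
\end{lemma}

\begin{proof}
Drop the indices $k$ and $m$. Along a trajectory, let
\[
  x_h=\sum_{i<h}r_i(s_i,a_i),\qquad
  X_h=u\big(x_h+\Vup_h(s_h)\big),\qquad
  Y_h=u\big(x_h+\Qup_h(s_h,a_h)\big).
\]
Thus $X_1=u(\Vup_1(s_1))$ and $X_{H+1}=u(R)$.

Condition on the trajectory up to $s_h$, and put $f(y)=u(x_h+y)$. Then $f=cg+c'$
for a constant $c'$ and $c=e^{\beta x_h}/|e^{\beta H}-1|>0$. Increasing affine
maps commute with averages, minima and maxima, so
\eqref{eq:up}--\eqref{eq:V} \emph{remain true with $f$ in place of $g$}. In
particular, \eqref{eq:eq} and \eqref{eq:V} give, after averaging over the past,
\begin{equation}\label{eq:action}
  \E_\mu Y_h\le\E_\mu X_h,\qquad \E_\pi Y_h=\E_\pi X_h .
\end{equation}

Now condition on $a_h$ as well. Write $b=b_h(s_h,a_h)$ and $d=f(L)-f(0)$, where
$L=H-h+1$. Since $0\le x_h\le x_h+L\le H$, we have $d\le1$. Under any policy, the
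conditional mean of $X_{h+1}$ is
\[
  Z_h=\sum_{s'}P_h(s'\mid s_h,a_h)\,f\big(r_h(s_h,a_h)+\Vup_{h+1}(s')\big),
\]
an average of numbers in $[f(0),f(L)]$. Let $\widehat Z_h$ be the same average
under $\Phat_h$. Lemma~\ref{lem:conc} gives $|\widehat Z_h-Z_h|\le bd$, and
\eqref{eq:up} reads $Y_h=\min\{\widehat Z_h+bd,\ f(L)\}$. Hence
\begin{equation}\label{eq:transition}
  Z_h\le Y_h\le Z_h+2b .
\end{equation}

Together, \eqref{eq:action} and \eqref{eq:transition} yield
\[
  \E_\mu X_{h+1}\le\E_\mu X_h,\qquad
  \E_\pi X_h\le\E_\pi X_{h+1}+2\,\E_\pi b_h(s_h,a_h).
\]
Summing over $h$ gives $\E_\mu u(R)\le X_1\le\E_\pi u(R)+2B$, which is the claim.
\end{proof}

\subsection{Controlling $B^k$}

\begin{lemma}\label{lem:sum}
With probability at least $1-\delta/12$, we have
$\sum_{k\in[K]}B^k\le5CHS\sqrt{AK\iota}$.
\end{lemma}

\begin{proof}
We have $b_h^k\le C\sqrt{2S\iota/(N_h^k+1)}$, including at unvisited pairs. For
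each $h$, the bound $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and the Cauchy--Schwarz
inequality give
\[
  \sum_{k\in[K]}b_h^k(s_h^k,a_h^k)
  \le2C\sqrt{2S\iota}\,\sum_{s,a}\sqrt{N_h^{K+1}(s,a)}
  \le2\sqrt2\,CS\sqrt{AK\iota}.
\]
The variables $B^k-\sum_hb_h^k(s_h^k,a_h^k)$ are martingale differences in $k$,
bounded by $H$ in absolute value. Their sum is therefore at most $H\sqrt{2K\iota}$,
except with probability $e^{-\iota}\le\delta/12$. Add the bounds and use
$3\sqrt2<5$.
\end{proof}

\subsection{Completing the Proof}

The events of Lemmas~\ref{lem:conc} and~\ref{lem:sum} hold together with
probability at least $1-\delta/6$. On their intersection, Lemma~\ref{lem:key},
\eqref{eq:slope} and Lemma~\ref{lem:sum} give
\[
  \gap(\pi^k)\le2HB^k\quad\text{for all }k,
  \qquad\sum_{k\in[K]}2HB^k\le K\varepsilon_K .
\]
This proves (a). Since $B^k\ge0$, at most $K/6$ indices have
$2HB^k>6\varepsilon_K$. So (b) fails with probability at most
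$\delta/6+1/6\le1/3$.

\subsection{The Balanced Output}

Only part (c) involves the lower estimates. Work on the same events, and define
$\underline X_h,\underline Y_h,\underline Z_h$ as in the proof of
Lemma~\ref{lem:key}, with $\Vlo,\Qlo$ in place of $\Vup,\Qup$. The definition of
$\Vlo$ gives $\E_{\pi^k}\underline Y_h=\E_{\pi^k}\underline X_h$. Write
\eqref{eq:lo} with $f$ in place of $g$. By Lemma~\ref{lem:conc}, the first entry of
the maximum lies in $[\underline Z_h-2b,\underline Z_h]$, and the second is
$f(0)\le\underline Z_h$. Thus
$\underline Z_h-2b\le\underline Y_h\le\underline Z_h$. Taking $\E_{\pi^k}$ and
summing over $h$ gives
\[
  u_m(V_m^{\pi^k})-2B^k\le u_m\big(\Vlo^k_{1,m}(s_1)\big)\le u_m(V_m^{\pi^k}).
\]
Combined with Lemma~\ref{lem:key} and \eqref{eq:slope}, this shows that for every
$k$,
\[
  \gap(\pi^k)\le\max_{m\in[M]}\frac{w_m^k}{\Phi_H(\beta_m)}\le4HB^k .
\]
The policy $\widehat\pi_{\rm bal}$ minimizes the middle term, so its gap is at most
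$\frac1K\sum_k4HB^k\le2\varepsilon_K$. \qed

\section{Proof of Proposition \ref{prop:raw}}\label{app:raw}

Let $\lambda=C^2\iota\ge1$. Choose $p\in[1/5,1/4]$ that is not a difference of two
of the countably many numbers $\min\{1,\sqrt{\lambda/n}\}$, $n\ge1$. Agent 1 has
two actions $a^+$ and $a^-$, and agent 2 has a single action. The rewards are
\[
  (r_1,r_2)(a^+)=\big(u_1^{-1}(p),\,0\big),\qquad (r_1,r_2)(a^-)=(0,\,1).
\]
Both utilities are convex, so $u_m^{-1}(t)\ge t$ on $[0,1]$. The pure policy $a^-$
therefore has gap at least $p/(e-1)>1/10$ for all three equilibria. We show that
it is the output.

Since $H=1$, the updates \eqref{eq:up} and \eqref{eq:lo} become
\[
  u_m(\Qup_m(a))=\min\{u_m(r_m(a))+b(a),\,1\},\qquad
  u_m(\Qlo_m(a))=\max\{u_m(r_m(a))-b(a),\,0\}.
\]
Every solver returns a distribution supported on the maximizers of
$I=u_1(\Qup_1)$, where $I(a^+)=\min\{p+b(a^+),1\}$ and $I(a^-)=b(a^-)$.

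\emph{Episodes with $I(a^+)\ge I(a^-)$ have $\max_mw_m\ge3/4$.}
In a tie, the choice of $p$ forces both indices to equal $1$. Then
$b(a^+)\ge1-p\ge p$, so agent 1 has upper estimate $1$ and lower estimate $0$ at
both actions, and $w_1=1$. Without a tie, the policy is $a^+$. The lower estimate
of agent 2 is then $0$, and $b(a^+)\ge K^{-1/2}$, so
\[
  w_2=\frac1{\beta_2}\log\big(1+(e^{\beta_2}-1)\,b(a^+)\big)
  \ge1+\frac{\log b(a^+)}{\beta_2}\ge\frac34 .
\]

\emph{Some episode has $\max_mw_m<2/3$.}
We first claim that $a^-$ is played at some time when $b(a^-)\le1/2$. Otherwise
$a^-$ is played only when its count is below $4\lambda$. Its count then stays below
$5\lambda$, and $I(a^-)\ge1/\sqrt5$ throughout. Consequently $a^+$ is played only
when $b(a^+)\ge1/\sqrt5-1/4>1/6$, which requires its count to be below
$36\lambda$. This gives $K<5\lambda+37\lambda$, contrary to the hypothesis.

In an episode as claimed, $I(a^-)<1$ excludes a tie, so the policy is $a^-$. Its
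widths satisfy
\[
  w_1\le u_1^{-1}(1/2)=\log\frac{e+1}2<\frac23,\qquad
  w_2\le1-u_2^{-1}(1/2)\le\frac12 .
\]

It follows that every episode minimizing $\max_mw_m$ has $I(a^-)>I(a^+)$. Hence
$\widehat\pi_{\rm raw}$ is the pure policy $a^-$. \qed

\end{document}
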